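# The Measurement Cost of Simulated Annealing with Noisy or Imprecise Energy Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the energy difference of a move can be learned only from noisy or imprecise measurements, each of which has a price. We study the cost of reproducing the output distribution of $n$ steps of the annealing algorithm, in the worst case over energy functions and time-dependent candidate matrices. Competing algorithms may measure any move at any time and have unlimited memory. For every finite measurement model, acceptance rule, and temperature schedule, it is shown that deciding each step by a separate sequential test is optimal, up to absolute constants in the cost and in the Hellinger error.

The same theorem determines the cost in standard infinite models. For a small fixed error and temperatures $T_k\le\sigma$, the heat-bath rule costs order $\sigma^2\sum T_k^{-2}$ under Gaussian noise of known variance $\sigma^2$. It costs order $\sigma^2(\sum T_k^{-4/3})^{3/2}$ under unbiased noise of variance at most $\sigma^2$ whose law is unknown and may depend on the move. The Metropolis rule costs order $\sigma^2(\sum T_k^{-1})^2$ in both cases. At a fixed temperature, these costs grow as $n$, $n^{3/2}$, and $n^2$. Up to logarithmic factors, the $n^{3/2}$ lower bound also holds for algorithms which need only find a global minimum whenever annealing does.

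**Key Words.** Simulated annealing, noisy measurements, sequential tests, direct sum theorems, query complexity.

## 1. Introduction

Simulated annealing (Ref. 1) is often applied to energies which cannot be computed exactly. The energy may be an expectation estimated by simulation, or the result of a numerical calculation whose accuracy has to be paid for. Most of the running time is then spent on measurement, and one wants to know how much measurement is needed.

We use the following form of the algorithm. Let $U(\cdot)$ be an energy function on a finite set $\Sigma$, and let $S$ be its set of global minima. Let $Q_1,\ldots,Q_n$ be stochastic matrices on $\Sigma$, and let $X_0$ be a given state. If $X_{k-1}=i$, a candidate $j$ is drawn from $Q_k(i,\cdot)$. With probability $a_k(U(j)-U(i))$ it is accepted and $X_k=j$; otherwise, $X_k=i$. We call $\{X_k\}$ the annealing chain. The dependence of $Q_k$ on $k$ allows, for example, the sites of a lattice to be updated in a fixed order. For a temperature schedule $\{T_k\}$, the Metropolis and heat-bath rules are, respectively,

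$$a_k(\Delta)=\min\{1,e^{-\Delta/T_k}\},\qquad a_k(\Delta)=1/(1+e^{\Delta/T_k}).\tag{1}$$

Gelfand and Mitter (Ref. 2) showed that convergence in probability to $S$, characterized by Hajek (Ref. 3), survives Gaussian or deterministic errors of size $o(T_k)$ in the energy differences. Other noise laws and convergence rates were treated in Refs. 4 and 5. Later work also changed the acceptance step, by a penalty term (Ref. 6), by sequential testing (Refs. 7 and 8), or by exact coin constructions (Refs. 9 and 10).

Less is known about necessity. The optimality results of Refs. 10 and 11 concern single acceptance tests satisfying detailed balance, and the lower bounds of Ref. 12 concern classes of subsampling chains. Chen, Chewi, Daskalakis, and Rakhlin (Ref. 13) proved that log-concave sampling to accuracy $\delta$ needs order $1/\delta$ queries under finite-variance gradient noise. These results leave open how the cost grows with the length of the run. They also leave open whether it can be reduced by pooling measurements, returning to earlier moves, or abandoning the Markov chain altogether.

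In this paper, we answer both questions in the worst case over problems, when each measurement concerns a single move. The main result is Theorem 3.1. For any finite measurement model and any acceptance rules, the least cost over all algorithms is, up to absolute constants in cost and error, a sum of one-step costs with the error divided optimally among the steps. For infinite models, the lower bound is taken over finite submodels. This suffices to find the cost for Gaussian noise, for unbiased noise with a bounded $p$th moment, and for deterministic errors with a power-law price, at all temperatures below the error scale (Theorem 4.1).

For the heat-bath rule at a fixed temperature, with unknown move-dependent noise of bounded variance, the answer is $n^{3/2}$. Adding up one-step errors in total variation, as in Refs. 13 and 14, leads to $n^2$. The improvement is related to the square-root tolerance found for graphical models in Ref. 15. We show that no algorithm improves on the exponent $3/2$, even if it is asked only to find a global minimum whenever annealing does.

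Theorem 3.1 is a direct sum theorem. Its closest predecessors concern computing functions: the bounds for noisy decision trees in Ref. 16 and the strong direct sum theorem of Blais and Brody (Ref. 17). Here, each desired output is itself random, so no individual decision can be called wrong. We use a minimax argument to produce weights which expose small biases, and then multiply the weights over the steps. The multiplication follows the martingale method of Drucker (Ref. 18). Minimax theorems involving the Hellinger distance appear in Ref. 19.

Section 2 defines the measurements and the modified algorithms. Section 3 proves that these algorithms are optimal, and Section 4 evaluates their cost. Section 5 treats the problem of finding a minimum energy state. Section 6 discusses the scope of the results.

## 2. Measurements and Modified Annealing Algorithms

A *measurement model* consists of a set $\Theta$ of types and a countable set of instruments. Each type $\theta$ has an energy difference $\Delta(\theta)$. Each instrument has a price of at least 1, and only finitely many instruments cost less than any given amount. Applying an instrument to a move of type $\theta$ returns a real reading, independent of earlier readings, whose law depends only on $\theta$ and the instrument. This law may be a point mass. We assume that each type has a reversed type, with the signs of the energy difference and of the readings changed. The model is *finite* if $\Theta$ is finite.

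Fix a model and arbitrary functions $a_1,\ldots,a_n:\mathbb R\to[0,1]$. A *move* is a pair $i\ne j$ with $Q_k(i,j)+Q_k(j,i)>0$ for some $k$. A *problem* consists of $\Sigma,X_0,\{Q_k\},U$, and a type for each move $(i,j)$, with energy difference $U(j)-U(i)$. Opposite moves have reversed types.

An *algorithm* is told everything except $U$ and the types of the moves. It may use randomization and unlimited computation, and it may apply any instrument to any move in the light of all earlier readings. Eventually, it outputs a state $Y$. Its cost $N$ is the sum of the prices paid.

For finite measures on a finite set, let

$$d(P,P')=\tfrac12\sum_x\bigl[\sqrt{P(x)}-\sqrt{P'(x)}\bigr]^2$$

be the squared Hellinger distance. Then $\sqrt d$ is a metric. For probability measures, $d=1-\sum\sqrt{PP'}$, and the total variation distance lies between $d$ and $\sqrt{2d}$. For $a,b\in[0,1]$, we write $d(a,b)$ for the distance between the corresponding Bernoulli laws.

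The *measurement cost* $C(h)$ is the infimum of the numbers $B$ for which some algorithm satisfies

$$E\{N\}\le B,\qquad d(\text{law of }Y,\ \text{law of }X_n)\le h,\qquad\text{on every problem.}$$

We next describe a much smaller class of algorithms. A *test* is a randomized sequential procedure which measures a single move and then accepts or rejects it. Let $b(\theta)$ be its acceptance probability and $m(\theta)$ its expected cost. A *modified annealing chain* is obtained from $\{X_k\}$ by letting a test make the decision at each step. It carries nothing from one step to the next except the current state.

For $\Theta_0\subset\Theta$, define the one-step cost

$$\kappa_k(\epsilon;\Theta_0)=\inf\Bigl\{\sup_{\theta\in\Theta_0}m(\theta):\ d\bigl(a_k(\Delta(\theta)),b(\theta)\bigr)\le\epsilon,\ \forall\theta\in\Theta_0\Bigr\},$$

where the infimum is over tests and may be infinite. Let

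$$K(h;\Theta_0)=\inf\Bigl\{\sum_{k=1}^n\kappa_k(\epsilon_k;\Theta_0):\ \epsilon_k\ge0,\ \sum_{k=1}^n\epsilon_k\le h\Bigr\}.\tag{2}$$

We omit $\Theta_0$ when it equals $\Theta$. Finally, let $\underline K(h)$ be the supremum of $K(h;\Theta_0)$ over finite sets $\Theta_0$. For a finite model, $\underline K=K$.

## 3. Optimality of the Modified Algorithms

In this section, we compare arbitrary algorithms with modified annealing chains. We need the following case of Sion's minimax theorem (Ref. 20). If $f$ is affine and continuous in each of two variables, which range over convex subsets of topological vector spaces, and the first subset is compact, then $\max\inf f=\inf\max f$. Here, the maximum is over the first variable.

**Theorem 3.1.** For every measurement model, all acceptance rules $a_1,\ldots,a_n$, and $0<h\le1/8$,

$$\underline K(8h)/24\le C(h)\le K(h).\tag{3}$$

The upper bound is approached by modified annealing chains whose whole trajectory is within distance $h$, in law, of that of $\{X_k\}$.

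The lower bound uses only problems of the following kind. The *sweep problem* with types $\theta_1,\ldots,\theta_n$ has

$$\Sigma=\{0,1\}^n,\qquad X_0=0,\qquad U(x)=\sum_k\Delta(\theta_k)x(k).$$

The matrix $Q_k$ flips coordinate $k$, and every move which raises this coordinate has type $\theta_k$. The coordinates of $X_n$ are then independent, and $X_n(k)=1$ with probability $a_k(\Delta(\theta_k))$. Up to a known sign, every measurement is a measurement of one of the $\theta_k$.

**Proposition 3.1.** Let $\Theta_0$ be finite, $H>0$, and $0<L<K(H;\Theta_0)/H$. There exist numbers $A,V>0$ with $AV\le e^{-H}$, and a joint distribution of types $\theta_1,\ldots,\theta_n\in\Theta_0$ and of a function $W:\{0,1\}^n\to(0,\infty)$, such that, on the resulting random sweep problem,

$$E\{1/W(X_n)\}=A,\qquad E\{W(Y)(1-2N/L)_+\}\le V,\tag{4}$$

for every algorithm.

**Proof.** Let

$$g_k=\inf\max_{\theta\in\Theta_0}\bigl[d\bigl(a_k(\Delta(\theta)),b(\theta)\bigr)+m(\theta)/L\bigr],$$

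where the infimum is over tests of finite expected cost on $\Theta_0$. If $\sum g_k<H$, choose $\epsilon_k>g_k$ with sum $H$. Then $\kappa_k(\epsilon_k;\Theta_0)\le L\epsilon_k$, and so $K(H;\Theta_0)\le LH$, contrary to assumption. Hence,

$$\sum_k g_k\ge H.\tag{5}$$

We now linearize the distance. For $\alpha,\beta\ge0$,

$$\max_{1/2\le w\le2}[\alpha(1-1/w)+\beta(1-w)]\ge\tfrac12(\sqrt\alpha-\sqrt\beta)^2.\tag{6}$$

Indeed, if $\sqrt{\alpha/\beta}\in[1/2,2]$, this choice of $w$ gives $(\sqrt\alpha-\sqrt\beta)^2$. If $\beta=t^2\alpha$ with $0\le t\le1/2$, take $w=2$ and use $1-2t^2\ge(1-t)^2$. The remaining case is symmetric.

Fix $k$. For a test, a type $\theta$, and weights $w=(w(0),w(1))\in[1/2,2]^2$, let $\xi$ be a decision made with the exact probability $a_k(\Delta(\theta))$, and let $y$ be the decision of the test. Put

$$f(\theta,w)=2-E\{1/w(\xi)\}-E\{w(y)\}+m(\theta)/L.$$

Applying (6) to each of the two decisions shows that $\max_{\theta,w}f\ge g_k$ for every test.

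Tests may be mixed at random, so their vectors $(b(\theta),m(\theta))_{\theta\in\Theta_0}$ form a convex set, on which $f$ is affine. The probability measures on $\Theta_0\times[1/2,2]^2$ form a weakly compact convex set. By the minimax theorem, there is one such measure $\nu_k$ with

$$\int f\,d\nu_k\ge g_k,\qquad\text{for every test.}\tag{7}$$

Draw the pairs $(\theta_k,w_k)$ independently from the $\nu_k$. Let $A_k=E\{1/w_k(X_n(k))\}$. Let $V_k$ be the supremum of

$$E\{w_k(y)-(\text{cost})/L\}$$

over tests applied to $\theta_k$ whose cost never exceeds $L/2$. Both numbers are positive, and (7) gives $A_k+V_k\le2-g_k$. Hence, $A_kV_k\le(1-g_k/2)^2\le e^{-g_k}$. Set

$$W(x)=\prod_kw_k(x(k)),\qquad A=\prod_kA_k,\qquad V=\prod_kV_k.$$

Then $AV\le e^{-H}$ by (5), and the first part of (4) follows from independence. For the second part, we use the following claim.

**Claim 3.1.** If an algorithm never spends more than $L/2$, and $N_k$ is the amount which it spends on coordinate $k$, then

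$$E\Bigl\{\prod_k[w_k(Y(k))-N_k/L]\Bigr\}\le V.\tag{8}$$

Assume the claim for the moment. Given any algorithm, halt it, with an arbitrary output, just before its cost would exceed $L/2$. All factors in (8) are nonnegative for the halted algorithm. On the event $N\le L/2$, the two algorithms agree; and, since $w_k\ge1/2$, the product is at least

$$W(Y)\prod_k(1-2N_k/L)\ge W(Y)(1-2N/L).$$

Thus, (8) implies (4).

**Proof of Claim 3.1.** Let $r$ be a record of instruments and readings for coordinate $k$, of cost $c(r)\le L/2$. Define $V_k(r)$ to be the largest of the following quantities:

(i) the stopping values $E\{w_k(y)\mid r\}-c(r)/L$, for $y=0,1$;

(ii) the conditional expectations of $V_k$ after one more measurement, for each instrument which keeps the cost within $L/2$.

This backward recursion has finite depth and finitely many choices at each stage. It is the dynamic programming recursion for $V_k$, so the empty record has value $V_k$. All stopping values are nonnegative.

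Fix the private randomness of the algorithm, and let $r_1,\ldots,r_n$ be its records at some moment. Its choices are functions of earlier readings, so the likelihood of its history is a product of the likelihoods of the $r_k$. Given the history, the pairs $(\theta_k,w_k)$ are therefore independent, and the law of each depends only on its own record.

A measurement changes only one factor of $\prod_kV_k(r_k)$, and by (ii) it does not increase the conditional expectation of that factor. The product is thus a nonnegative supermartingale with initial value $V$. When the algorithm stops, the conditional expectation of the product in (8) is a product of stopping values, which by (i) is at most $\prod_kV_k(r_k)$. This proves Claim 3.1 and Proposition 3.1. □

**Proof of Theorem 3.1.** For the upper bound, choose errors $\epsilon_k$ and tests which nearly attain (2). Let $P,P'$ be the laws of the sequence of candidates and decisions for the exact and modified chains. Given the same past, the candidates have the same law, and the decisions have laws at distance at most $\epsilon_k$. Summing out the steps, beginning with the last, gives

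$$\sum\sqrt{PP'}\ge\prod_k(1-\epsilon_k)\ge1-h.$$

The trajectory is a function of this sequence, and taking a function does not increase $d$. The expected cost is at most the sum of the worst-case expected costs of the tests.

For the lower bound, consider an algorithm with expected cost at most $B$ and error at most $h$ on every problem. Fix a finite $\Theta_0$, and apply Proposition 3.1 with $H=8h$. For given types, let $P,P'$ now be the laws of $X_n,Y$, and put

$$P''(x)=E\{(1-2N/L)_+1_{\{Y=x\}}\}.$$

Then $P''\le P'$, and $P''$ has mass $1-\rho$ with $\rho\le2B/L$. Hence, $d(P',P'')\le\rho/2$, and the triangle inequality gives

$$1-\rho/2-\sum\sqrt{PP''}=d(P,P'')\le2h+\rho.$$

Average over the types and $W$. By the Cauchy–Schwarz inequality and (4),

$$1-2h-3B/L\le E\Bigl\{\sum_x\sqrt{P(x)/W(x)}\sqrt{P''(x)W(x)}\Bigr\}\le\sqrt{AV}\le e^{-4h}\le1-3h.$$

Thus, $B\ge Lh/3$. Let $L$ increase to $K(8h;\Theta_0)/(8h)$, and take the supremum over $\Theta_0$. □

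**Remark 3.1.** For the heat-bath rule at a constant temperature, $X_n$ has exactly the Gibbs distribution on a sweep problem. The lower bound then applies to every method of sampling the Gibbs distribution from these measurements.

## 4. Cost of Noisy and Imprecise Measurements

We now evaluate (3) for three models, each with a known scale $\sigma>0$.

**Model G.** There is one instrument, of price 1. The reading is Gaussian with mean $\Delta$ and variance $\sigma^2$.

**Model N$_p$, $p>1$.** There is one instrument, of price 1. The types are all laws of a reading $R$ with $E\{R\}=\Delta$ and $E|R-\Delta|^p\le\sigma^p$. For this model, put $\gamma=p/(p-1)$.

**Model I$_\gamma$, $\gamma>1$.** Instrument $r=0,1,\ldots$ has price $2^{\gamma r}$. A type consists of $\Delta$ and deterministic readings $R_r$ with $|R_r-\Delta|\le\sigma2^{-r}$.

In each model, $\Delta$ ranges over $\mathbb R$. In the last two, unlike in Ref. 2, the error may depend on the move. Write

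$$s_k=\sigma/T_k,\qquad \|s\|_q=\Bigl(\sum_ks_k^q\Bigr)^{1/q}.$$

**Theorem 4.1.** Suppose that $T_k\le\sigma$ for all $k$ and $0<h\le10^{-5}$. Let $q=2\gamma/(\gamma+1)$. Then $C(h)$ has the following order, up to factors which depend only on $\gamma$ and are absolute for Model G.

| Model | Heat-bath rule | Metropolis rule |
|---|---|---|
| G | $\Vert s\Vert_2^2$ | $h^{-1}\Vert s\Vert_1^2$ |
| N$_p$ with $p\le2$, and I$_\gamma$ | $h^{-(\gamma-1)/2}\Vert s\Vert_q^\gamma$ | $h^{-(\gamma-1)}\Vert s\Vert_1^\gamma$ |

For N$_p$ with $p>2$ and the heat-bath rule, the order is $\|s\|_2^2+h^{-(\gamma-1)/2}\|s\|_q^\gamma$.

In particular, for noise of bounded variance and the heat-bath rule,

$$C(h)\asymp\sigma^2h^{-1/2}\Bigl(\sum_{k=1}^nT_k^{-4/3}\Bigr)^{3/2}.\tag{9}$$

At a fixed temperature, the heat-bath cost in N$_p$ grows as $n^{1+1/(2p-2)}$. No bound on a finite moment makes it linear.

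We first treat one step. In Propositions 4.1–4.3, we drop the index $k$, choose units with $T=1$ and $s=\sigma\ge1$, and take $0<\epsilon\le\epsilon_0=2\cdot10^{-4}$. We shall use the implication

$$|a-b|\le u\,a(1-a)+v\quad\Longrightarrow\quad d(a,b)\le\max\{u^2,2v\}.\tag{10}$$

It follows from $d(a,b)\le(a-b)^2/[2a(1-a)]$ when the first term dominates, and from $d(a,b)\le|a-b|$ otherwise. Also, if each of $m$ independent estimates lies in a given interval with probability at least $3/4$, then by Hoeffding's inequality their median lies outside it with probability at most $e^{-m/8}$.

**Proposition 4.1.** In G with $\gamma=2$, in N$_p$ with $p\le2$, and in I$_\gamma$, we have $\kappa(\epsilon)=O(s^\gamma\epsilon^{-(\gamma-1)/2})$ for the heat-bath rule and $\kappa(\epsilon)=O(s^\gamma\epsilon^{-(\gamma-1)})$ for the Metropolis rule.

**Proof.** For $\beta\le1$, one can estimate $\Delta$ within $\beta$, with probability at least $3/4$, at cost $O((s/\beta)^\gamma)$. In I$_\gamma$, one reading suffices. In the other models, average the readings and use the inequality $E|\sum Z_i|^p\le2\sum E|Z_i|^p$, valid for independent centered variables and $1\le p\le2$ (Ref. 21).

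As in Refs. 7 and 8, we draw the acceptance threshold first. Let $\tau$ be standard logistic for the heat-bath rule and standard exponential for the Metropolis rule. Then $a=P\{\Delta<\tau\}$, and $\tau$ has density at most 1.

Fix $J\ge1$. At stage $j=0,\ldots,J-1$, let $D_j$ be the median of $12(J-j)$ fresh estimates of accuracy $2^{-j}$, so that

$$P\{|D_j-\Delta|>2^{-j}\}\le4^{j-J}.$$

If $|D_j-\tau|>2^{-j}$, stop, and accept iff $D_j<\tau$. If no stage stops, reject.

Regard all the $D_j$ as generated in advance, independently of $\tau$. Let $F_j$ be the event that no stage before $j$ stops. For $j\ge1$, it implies $|D_{j-1}-\tau|\le2^{1-j}$, so $P\{F_j\}\le4\cdot2^{-j}$. The expected cost is therefore

$$O\Bigl(\sum_{j<J}2^{-j}(J-j)s^\gamma2^{\gamma j}\Bigr)=O(s^\gamma2^{(\gamma-1)J}).\tag{11}$$

The decision differs from $1_{\{\Delta<\tau\}}$ only if it is based on an inaccurate $D_j$, or if $F_J$ occurs. Hence,

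$$|a-b|\le\sum_{j=0}^JP\{F_j\}4^{j-J}\le8\cdot2^{-J}.\tag{12}$$

For the Metropolis rule, take the least $J$ with $8\cdot2^{-J}\le\epsilon$.

For the heat-bath rule, let $E_0=\{|D_0-\Delta|\le1\}$. On $E_0\cap F_1$, we have $|\tau-\Delta|\le2$. The logistic density equals $a(1-a)$ at $\Delta$, and its logarithm is 1-Lipschitz. Thus, $P\{E_0\cap F_j\}\le4e^2a(1-a)2^{-j}$ for $j\ge1$, and (12) improves to

$$|a-b|\le4^{-J}+60\cdot2^{-J}a(1-a).$$

By (10), it suffices to take the least $J$ with $3600\cdot4^{-J}\le\epsilon$. In both cases, (11) gives the result. □

**Proposition 4.2.** For the heat-bath rule, $\kappa(\epsilon)=O(s^2)$ in G, and $\kappa(\epsilon)=O(s^2+s^\gamma\epsilon^{-(\gamma-1)/2})$ in N$_p$ with $p>2$.

**Proof.** We use the two-coin method of Ref. 9. Suppose that two coins have success probabilities with $p_+=e^{-\Delta'}p_-$. In each round, toss one of them, chosen at random. Accept if the first succeeds, reject if the second succeeds, and otherwise repeat. The acceptance probability is $1/(1+e^{\Delta'})$. If $p_++p_-\ge e^{-1/2}/2$, each round ends the procedure with probability at least $1/7$.

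In G, let $Z$ be the mean of $\lceil s^2\rceil$ readings, and let $v\le1$ be its variance. Following Ref. 6, take

$$p_\pm=E\min\{1,e^{\mp Z-v/2}\}.$$

Multiplying the density of $Z+v/2$ by $e^{-z}$ gives $e^{-\Delta}$ times the density of $Z-v/2$. Hence, $p_+=e^{-\Delta}p_-$. One of $p_\pm$ is at least $e^{-1/2}/2$. The test is therefore exact and costs $O(s^2)$.

In N$_p$, let $M=s^\gamma\epsilon^{-(\gamma-1)/2}\ge s$. Let $D$ be the median of $\lceil8\log(1/\epsilon)\rceil$ readings. With probability at least $1-\epsilon$, we have $|D-\Delta|\le2s$; condition on such a $D$. For a fresh reading $R$, let $R'$ be $R-D$ clipped to $[-3M,3M]$, and put $\Delta'=D+E\{R'\}$. Then

$$|\Delta'-\Delta|\le E(|R-\Delta|-M)_+\le s^p/M^{p-1}=\sqrt\epsilon,\qquad E\{R'^2\}\le5s^2.$$

We construct the coins by Poisson thinning, as in Ref. 10. Let $\lambda=3M+5s^2$ and $Z=R'/(2\lambda)$. Take a Poisson number of copies of $Z$, with mean $2\lambda$, and keep each with probability $(1\pm Z)/2$. Call the resulting Poisson laws $P_\pm$. For a configuration $\{z_i\}$,

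$$dP_+/dP_-=e^{-\Delta'}\Lambda,\qquad \Lambda=e^D\prod_i\frac{1+z_i}{1-z_i}.$$

Therefore, $p_+=E_+\min\{1,1/\Lambda\}$ and $p_-=E_-\min\{1,\Lambda\}$ satisfy $p_+=e^{-\Delta'}p_-$. Moreover,

$$\int\sqrt{dP_+dP_-}=\exp\bigl[-\lambda E\{1-\sqrt{1-Z^2}\}\bigr]\ge\exp[-\lambda E\{Z^2\}]\ge e^{-1/4},$$

and so

$$p_++p_-\ge P_+\{\Lambda\le1\}+P_-\{\Lambda>1\}\ge\int\min(dP_+,dP_-)\ge\tfrac12\Bigl(\int\sqrt{dP_+dP_-}\Bigr)^2\ge e^{-1/2}/2.$$

Whatever the value of $D$, reject if there is no decision after $\lceil7\log(1/\epsilon)\rceil$ rounds. Removing the conditioning, we obtain $|a-b|\le e\sqrt\epsilon\,a(1-a)+2\epsilon$, and hence $d(a,b)\le8\epsilon$ by (10). The expected number of rounds is at most $7+\epsilon\lceil7\log(1/\epsilon)\rceil\le8$. The cost is $O(\lambda+\log(1/\epsilon))=O(s^2+M)$. Finally, replace $\epsilon$ by $\epsilon/8$. □

**Proposition 4.3.** In each of the following cases, there is a set $\Theta_0$ of two types for which $\kappa(\epsilon;\Theta_0)$ is at least a positive constant, depending only on $\gamma$, times the stated quantity:

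(a) in G, $s^2$ for the heat-bath rule and $s^2/\epsilon$ for the Metropolis rule;

(b) in N$_p$ and I$_\gamma$, $s^\gamma\epsilon^{-(\gamma-1)/2}$ for the heat-bath rule and $s^\gamma\epsilon^{-(\gamma-1)}$ for the Metropolis rule.

**Proof.** The two types have energy differences $0$ and $\eta$. Consider a test with error at most $\epsilon$ on both. Let $b,b'$ be its acceptance probabilities, and let $m$ be its expected cost on the first type.

For the Metropolis rule, always take $\eta=20\epsilon$. Then $d(a(0),a(\eta))=1-e^{-10\epsilon}\ge9\epsilon$, so the triangle inequality gives

$$|b-b'|\ge d(b,b')\ge\epsilon.\tag{13}$$

(a) Wald's inequality (Ref. 22) states that $m$ times the relative entropy of one reading is at least the relative entropy of the decision. The latter is at least $2d(b,b')$. Thus,

$$m\eta^2/(2s^2)\ge2d(b,b').$$

For the Metropolis rule, use (13). For the heat-bath rule, take $\eta=1$. Then $d(a(0),a(1))>0.028$, and so $d(b,b')>0.01$.

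(b) For the heat-bath rule, take $\eta=30\sqrt\epsilon\le1/2$. The slope of $a$ is at most $-1/6$ on $[0,1]$, so

$$|b-b'|\ge\eta/6-2\sqrt{2\epsilon}\ge\sqrt\epsilon.\tag{14}$$

We hide $\eta$ in rare readings, as in Refs. 13 and 23. Put $\pi=(2\eta/s)^\gamma\le1$. The first type always reads 0. In N$_p$, the second reads $\eta/\pi$ with probability $\pi$, and 0 otherwise. This reading has mean $\eta$ and $L^p$ norm $s/2$, so it is admissible. In I$_\gamma$, the second type reads 0 if $s2^{-r}\ge\eta$, and $\eta$ otherwise.

In both models, a measurement of price $c$ distinguishes the types with probability at most $c\pi$. Coupling the two runs of the test gives $|b-b'|\le m\pi$. Now apply (13) or (14). □

It remains to divide the error among the steps.

**Lemma 4.1.** Let $\alpha\ge0$, $H>0$, and $u_k>0$. Put

$$\epsilon_k^*=Hu_k\Big/\sum_ju_j,\qquad \Phi=H^{-\alpha}\Bigl(\sum_ku_k\Bigr)^{1+\alpha},$$

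and suppose that $2\epsilon_k^*\le\epsilon_0$ for all $k$.

(a) If $\kappa_k(\epsilon)\le c\,u_k^{1+\alpha}\epsilon^{-\alpha}$ for all $k$ and $\epsilon\le\epsilon_0$, then $K(H)\le c\Phi$.

(b) If, for each $k$ and $\epsilon\le\epsilon_0$, some finite $\Theta_0$ has $\kappa_k(\epsilon;\Theta_0)\ge c\,u_k^{1+\alpha}\epsilon^{-\alpha}$, then $\underline K(H)\ge2^{-1-\alpha}c\Phi$.

**Proof.** We have $u_k^{1+\alpha}(\epsilon_k^*)^{-\alpha}=\Phi\epsilon_k^*/H$, which gives (a). For (b), let $\Theta_0$ be the union of the sets belonging to the errors $2\epsilon_k^*$. If $\sum\epsilon_k\le H$, the indices with $\epsilon_k\le2\epsilon_k^*$ account for at least half of $\sum\epsilon_k^*$. Each such index contributes at least $2^{-\alpha}c\Phi\epsilon_k^*/H$ to (2). □

**Proof of Theorem 4.1.** Apply Lemma 4.1 to Propositions 4.1–4.3, with $H=h$ for the upper bounds and $H=8h$ for the lower bounds, and use Theorem 3.1. The choices of $(\alpha,u_k)$ are $(\gamma-1,s_k)$ for the Metropolis rule, $(0,s_k^2)$ for the heat-bath rule in G, and $((\gamma-1)/2,s_k^q)$ for the heat-bath rule in the other models.

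For N$_p$ with $p>2$, the additional term in Proposition 4.2 contributes $O(\|s\|_2^2)$. This term is also necessary, because N$_p$ contains the Gaussian model whose standard deviation is a suitable constant times $\sigma$. □

**Remark 4.1.** In the setting of (9), the optimal division of the error allots to step $k$ a cost proportional to $T_k^{-4/3}$. Keeping the noise level proportional to the temperature would allot a cost proportional to $T_k^{-2}$.

## 5. Finding a Minimum Energy State

An optimizer need not reproduce the law of $X_n$. It is enough that it find a global minimum on the problems where annealing finds one. The modified chains of Theorem 3.1 do this, losing at most $\sqrt{2h}$ in success probability. We show that the lower bound extends to this weaker requirement.

**Theorem 5.1.** Suppose that every real number is the energy difference of some type, and that each $a_k(\Delta)$ tends to 1 as $\Delta\to-\infty$ and to 0 as $\Delta\to\infty$. Let

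$$1\le B<\underline K(H)/(4H),\qquad 5\sqrt B\,e^{-H/2}<1.$$

Then, for every algorithm whose cost never exceeds $B$, there is a problem on which

$$P\{X_n\notin S\}+P\{Y\in S\}\le5\sqrt B\,e^{-H/2}.\tag{15}$$

**Proof.** Apply Proposition 3.1 with $L=4B$ and a suitable $\Theta_0$. For $t>0$, let $S_t=\{x:W(x)\ge t\}$. By (4), on the random sweep problem,

$$P\{X_n\notin S_t\}\le tA,\qquad P\{Y\in S_t\}\le2V/t,\tag{16}$$

for every algorithm of cost at most $B$. Alter the problem by setting the energy equal to $-\Gamma$ on $S_t$. Give the moves which touch $S_t$ any types with the correct energy differences.

The given algorithm behaves identically on the two problems until it measures a move which touches $S_t$. List the endpoints of the moves which it measures on the sweep problem, together with its output. The list has at most $3B$ entries, and each entry is the output of some algorithm of cost at most $B$. By (16), the output on the altered problem lies in $S_t$ with probability at most $6BV/t$.

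The two annealing chains can be coupled until the current state or the candidate lies in $S_t$. This occurs whenever the original chain ends in $S_t$. The altered chain then enters $S_t$ and remains there, except with a probability which tends to zero uniformly as $\Gamma\to\infty$.

Choose $t=(6BV/A)^{1/2}$. For large $\Gamma$, the average over altered problems of $P\{X_n\notin S_t\}+P\{Y\in S_t\}$ is at most

$$2\sqrt{6BAV}+o(1)<5\sqrt B\,e^{-H/2}.$$

Fix a problem for which this sum is no larger than its average. Since the sum is less than 1, $S_t$ is nonempty. For large $\Gamma$, it therefore equals $S$. □

**Corollary 5.1.** Consider N$_2$ and the heat-bath rule, with $1\le s_k\le n^{1/4}$ for all $k$. There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. For every algorithm which makes at most $c\|s\|_{4/3}^2/(\log n)^{3/2}$ measurements, there is a problem with

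$$P\{X_n\in S\}\ge1-5/n,\qquad P\{Y\in S\}\le5/n.$$

**Proof.** Take $H=4\log n$. In Lemma 4.1, with $\alpha=1/2$ and $u_k=s_k^{4/3}$, we have $\epsilon_k^*\le Hn^{-2/3}\to0$. Hence, $\underline K(H)$ is at least a constant times $\|s\|_{4/3}^2/\sqrt H$. Since $\|s\|_{4/3}^2\le n^2$, the result follows from (15). □

The problems used so far have $2^n$ states. In practice, the length of a run is usually much larger than the number of bits in a state. We next show that the exponent $3/2$ persists in this regime when the candidates come from a black box.

Suppose that each $Q_k$ is a perfect matching of $\Sigma$. A *local algorithm* is not told the matchings. It learns the partner of a state under $Q_k$ by a call to a generator. It may use only the initial state and the states and moves returned by such calls. A modified annealing chain is a local algorithm which makes $n$ calls.

**Theorem 5.2.** Consider N$_2$ and the heat-bath rule at a constant temperature $T\le\sigma$, and let $n$ be sufficiently large. For every local algorithm which makes at most $n^3$ calls and at most

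$$B=10^{-4}(\sigma/T)^2n^{3/2}/\sqrt{\log n}$$

measurements, there is a problem with $|\Sigma|\le n^{29}$ on which

$$P\{X_n\notin S\}+P\{Y\in S\}=O(n^{-1/4}).$$

The implied constant is absolute.

**Proof.** We hide a one-dimensional coordinate in a random graph, in the spirit of Ref. 24. The sizes of the level sets push the coordinate toward zero, and a slightly stronger energy gradient pushes it toward $S$.

Take $T=1$ and $s=\sigma$. Put

$$\eta=(200\log n/n)^{1/2},\qquad \ell=\lfloor\eta n/10\rfloor,\qquad \rho=1/(1+e^\eta),$$

so that $\eta\ell=20\log n+O(\eta)$. For half-integers $z$ with $|z|\le\ell+1/2$, let

$$M_z=2\lceil n^8e^{\eta(\ell+1-|z|)}\rceil.$$

The state space has layers $l=-\ell,\ldots,\ell$, and layer $l$ has $M_{l-1/2}+M_{l+1/2}$ states. Thus, $|\Sigma|\le n^{29}$ for large $n$. The states are named in random order, and $X_0$ lies in layer 0.

Choose the matchings independently and uniformly among those with $M_{l+1/2}$ pairs between layers $l$ and $l+1$, for $-\ell\le l<\ell$. The remaining states of each extreme layer are matched within that layer. Up to $O(n^{-8})$, a state of layer $l<\ell$ is matched upward with probability

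$$\rho\quad\text{if }l>0,\qquad 1/2\quad\text{if }l=0,\qquad 1-\rho\quad\text{if }l<0.\tag{17}$$

The energy is $-2\eta l$ on layer $l<\ell$, and $-2\eta\ell-3\log n$ on layer $\ell$. Hence, $S$ is layer $\ell$. Let $\pi=4\eta^2/s^2$. A move with $\Delta=\pm2\eta$ reads $\Delta/\pi$ with probability $\pi$, and 0 otherwise. This reading has second moment $s^2$. All other moves read $\Delta$ exactly.

We first consider the annealing chain. After averaging over the matchings, its layer is a Markov chain whose drift below $\ell$ is at least

$$\frac{e^{2\eta}-e^\eta}{(1+e^\eta)(1+e^{2\eta})}-O(n^{-8})\ge\eta/5.$$

By Azuma's inequality, it fails to reach $S$ within $n$ steps with probability at most $\exp(-\eta^2n/800)=n^{-1/4}$. It subsequently leaves $S$ with probability at most $n\cdot n^{-3}$.

We next consider the algorithm. Every $M_z$ is at least $n^8$. Conditional on all pairs exposed so far and their layers, a new call therefore has the upward probability (17) up to $O(n^{-5})$, and it returns a previously seen state with probability $O(n^{-5})$.

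Until a layer $\pm\ell$ is reached, the run can thus be coupled, with total error $O(n^{-2})$, to the following ideal run on a growing tree. Each new call creates a child with a fresh random name. The layer of the child differs from that of its parent by $\xi=\pm1$, drawn according to (17), with no boundary. Each measurement is nonzero with probability $\pi$, independently, and a nonzero reading reveals only the value of $\xi$ on the measured edge.

Since $B\pi\le\ell/8$, Chebyshev's inequality shows that more than $\ell/4$ of the first $B$ measurements are nonzero with probability $O(1/\ell)$. Exclude this event. Fix the names, the private randomness, and the positions of the nonzero measurements. The run is then determined by the sequence of newly revealed values of $\xi$. These binary sequences form a prefix-free family, so their lengths $j\le\ell/4$ satisfy $\sum2^{-j}\le1$.

Fix one such sequence. It determines the tree and the values on $j$ of its edges. If layer $\ell$ is reached, some path leading away from the root goes from layer 1 to layer $\ell$ through positive layers. For a given path, the probability that this happens and that the $j$ edges have the prescribed values is at most

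$$e^{-\eta(\ell-1)}E\Bigl\{1_{\{\text{prescribed values}\}}\prod_{\text{edges of the path}}e^{\eta\xi}1_{\{\text{parent in a positive layer}\}}\Bigr\}.$$

Sum out the edges in the reverse order of their creation. An unrevealed edge contributes a factor of at most 1, because $\rho e^\eta+(1-\rho)e^{-\eta}=1$. A revealed edge contributes at most $e^\eta(1-\rho)\le e^{2\eta}/2$. The probability is therefore at most

$$2^{-j}e^{2\eta j-\eta(\ell-1)}\le2^{-j}e^{\eta-\eta\ell/2}=O(2^{-j}n^{-10}).$$

There are $O(n^6)$ paths. Summing over paths and sequences shows that layer $\ell$ is reached with probability $O(n^{-4})$. The same bound holds for layer $-\ell$, by symmetry.

The average of $P\{X_n\notin S\}+P\{Y\in S\}$ over the random problem is thus $O(n^{-1/4})$, and some problem satisfies this bound. □

## 6. Conclusions

For finite measurement models, we have reduced the worst-case measurement cost of annealing to a problem about a single sequential test. Up to absolute constants in cost and error, nothing is gained by storing measurements, looking ahead, or replacing annealing by another procedure. For Gaussian noise and noise of bounded variance, at temperatures below the noise level, the cost is the square of an $\ell_2$, $\ell_{4/3}$, or $\ell_1$ norm of the inverse temperature schedule. Which norm appears depends on the acceptance rule and on what is known about the noise.

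These are worst-case statements about runs of a given length. For one fixed energy function, convergence in probability can be had much more cheaply, as Ref. 2 shows. The high cost of the Metropolis rule comes from reproducing its rare rejections of nearly level moves. It does not mean that this rule optimizes poorly on any particular problem.

The lower bounds use time-dependent candidate matrices, independent readings, and measurements of single moves. We have not shown that $\underline K=K$ for every infinite model. Nor have we treated instruments which compare two distant states directly. Such an instrument can check many steps at once, and it would be of interest to know how much this saves.
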